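\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Locality Gap of Local Search\\ for $\ell_p$-Norm Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the problem of choosing $k$ facilities in a metric space so as to minimize the $\ell_p$ norm of the clients' distances. It includes $k$-median ($p=1$) and $k$-means ($p=2$). Gupta and Tangwongsan (2008) proved that the locality gap of single-swap local search lies between $2p$ and $5p$, and that with $t$ simultaneous swaps it is at most $(3+2/t)p$ for $p\ge2$. For the sum of squared distances, their upper bounds are $81$ and $(5+4/t)^2$.

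\medskip\noindent We determine the locality gap exactly, for every real $p\ge1$ and every $t\ge1$. For metric $k$-means it is $26$ with single swaps, and $25$ for every $t\ge2$. For $p\ge5/2$ it does not depend on $t$: it is the root $\alpha_p=2p/\ln2-1+O(1/p)$ of $(x+2)^p+1=2x^p$. The same proof gives the exact gap when the algorithm may open $\beta k$ facilities, for every $\beta\ge1$.
\end{abstract}

\section{Introduction}

Local search is among the simplest algorithms for facility location and clustering. In the \emph{$\ell_p$-norm $k$-facility location problem} we are given a finite metric space $(V,d)$, a set $C\subseteq V$ of clients and a set of candidate facilities in $V$. We must open a set $F$ of $k$ candidates that minimizes
\[
\Phi_p(F)=\cost(F)^{1/p},\qquad\text{where}\qquad \cost(F)=\sum_{j\in C}d(j,F)^p .
\]
A \emph{$t$-swap} closes at most $t$ facilities and opens equally many. A set is a \emph{$t$-local optimum} if no $t$-swap lowers its cost. The \emph{locality gap} is the supremum of the ratio between a local and a global optimum.

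For $p=1$, Arya et al.~\cite{AGK} showed that the gap is $3+2/t$. Gupta and Tangwongsan~\cite{GT} treated general $p$. In terms of $\Phi_p$, they proved the upper bounds $5p$ for $t=1$, $(3+2/t)p$ for $p\ge2$, and $5+4/t$ for $p=2$. They also gave a lower bound of $2p$ for single swaps. As far as we know, these have remained the best bounds for this algorithm in general metrics.

We close the gap between the upper and lower bounds. Let $\alpha_p$ be the unique $x>1$ with $(x+2)^p+1=2x^p$. Our results are as follows.

\begin{itemize}
\item For every real $p\ge1$ and integer $t\ge1$, the locality gap with respect to $\cost=\Phi_p^p$ is exactly
\begin{equation}\label{eq:main}
\max_{1\le x\le\alpha_p}\Big[\,x^p+\Big(1+\frac1t\Big)\big((x+2)^p+1-2x^p\big)\Big]
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is strictly below the upper bound of~\cite{GT} for every $p>1$ and every $t$. Some special cases are:
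\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llcc}
objective & swap size & upper bound of~\cite{GT} & exact gap\\\hline
$k$-means, $\Phi_2^2$ & $t=1$ & $81$ & $26$\\
$k$-means, $\Phi_2^2$ & $t\ge2$ & $(5+4/t)^2$ & $25$\\
$\Phi_p$, $p\ge5/2$ & $t=1$ & $5p$ & $\alpha_p\sim2p/\ln2\approx2.885p$\\
$\Phi_p$, $p\ge2$ & $t\ge2$ & $(3+2/t)p$ & $\alpha_p$
\end{tabular}
\end{center}

\item For every $p>1$ there is a finite swap size, which we determine, beyond which larger constant-size swaps do not improve the gap (Theorem~\ref{thm:values}). For $p\ge5/2$ this size is one. Thus $k$-median is the only case in which the gap keeps falling with $t$.

\item We also find the exact gap when the local optimum has $\beta\ge1$ times as many facilities as the solution it is compared with. It is $1+2/(\beta-\frac1{t+1})$ for $k$-median, and $2p/\ln(1+\beta)-1+O(1/p)$ for $\Phi_p$ when $\beta$ is fixed and $p$ is large.
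\end{itemize}

\paragraph{Technical Ideas.} The analysis in~\cite{GT} maps each optimal facility $o$ to its closest facility $\eta(o)$ in the local optimum. When a client of $o$ loses its facility, it falls back on $\eta(o)$. A facility with more than $t$ preimages is never closed, and other facilities are closed more often to make up for it. This multiplies all reassignment costs by $1+1/t$.

We show that this factor cannot be lost together with the worst case of the reassignment cost. Suppose first that the second-closest facility to $o$ is about as close as $\eta(o)$. Then we can close $\eta(o)$ after all, and use the second-closest facility as the fallback. Suppose instead that it is much farther away. Then the clients of $o$ are cheap to reassign, and the savings pay for sometimes leaving $o$ out of the test swaps altogether. We therefore give each $o$ two allowances: a probability of losing its usual fallback, and a probability of being left out. A short rounding argument produces random test swaps that respect all the allowances at once.

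The map $\eta$, the grouping of facilities and the basic reassignment bound are from~\cite{GT}. Cohen-Addad et al.~\cite{CGH} used random test swaps governed by the ratio of the two smallest distances from $o$, in their analysis of a different local search for $k$-median. Our treatment of the extra facilities when $\beta>1$ follows Makarychev et al.~\cite{MMSW}.

\subsection{A Note on Running Time}

As usual~\cite{AGK}, one obtains a polynomial-time algorithm by accepting only swaps that improve the cost noticeably. For fixed $p$, $t$ and $\beta$, it suffices to accept swaps that lower the cost by a factor $1-\Omega(\varepsilon/k)$, and this loses a factor $1/(1-\varepsilon)$ in the guarantee. We verify this after Theorem~\ref{thm:upper}.

\subsection{Further Related Work}

Our results concern the standard swap algorithm. Smaller approximation ratios are known for other algorithms, and we do not improve on those.

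\textbf{$k$-Median.} Local search with a modified potential achieves $2.836+\varepsilon$~\cite{CGH}. Recent preprints give polynomial-time ratios of $1.95$~\cite{BCF} and $1+2/e+\varepsilon$~\cite{OAI}. The latter matches the known hardness bound.

\textbf{$k$-Means.} In Euclidean space, Kanungo et al.~\cite{KMN} used properties of centroids to bound the locality gap by $25$ for single swaps and by $9+\varepsilon$ for large swaps. Makarychev et al.~\cite{MMSW} extended this analysis to $\beta k$ centers. In general metrics, dual fitting gives a ratio of $4.9+\varepsilon$~\cite{ACC}.

\textbf{General $p$.} Byrka et al.~\cite{BGH} approximate $\Phi_p^p$ within $(3^p+1)/2+\varepsilon$ by rounding a linear program.

\subsection{Outline of the Paper}

Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} gives the matching instances. Both treat all $\beta\ge1$ at once. Section~\ref{sec:values} evaluates the resulting formula and compares it with~\cite{GT}.

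\section{A Tight Analysis of $t$-Swap Local Search}\label{sec:upper}

Fix reals $p,\beta\ge1$ and an integer $t\ge1$. Write $a^+=\max\{a,0\}$ and
\[
\tau=\frac1{t+1},\qquad \psi_v(x)=(x+2)^p-x^p-v(x^p-1).
\]
On $[1,\infty)$, the function $\psi_\beta(x)/x^p=(1+2/x)^p-1-\beta+\beta x^{-p}$ decreases strictly from $3^p-1$ towards $-\beta$. So $\psi_\beta$ has a unique root $\alpha>1$, and is positive on $[1,\alpha)$. The locality gap will turn out to be
\begin{equation}\label{eq:gamma}
\Gamma=1+\frac{1}{\beta-\tau}\,\max_{1\le x\le\alpha}\psi_\tau(x).
\end{equation}
For $\beta=1$ we have $\alpha=\alpha_p$, and \eqref{eq:gamma} is a rearrangement of~\eqref{eq:main}.

Throughout this section, $F$ is a $t$-local optimum and $F^*$ is a nonempty set of candidates with $|F|\ge\beta|F^*|$. If $|F|=1$, then $F^*$ is at most one swap away, and $\cost(F)\le\cost(F^*)$. So we assume $|F|\ge2$.

\subsection{A Budget for Each Client}

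For a client at distance $A$ from $F$ and distance $O$ from $F^*$, define
\[
g(A,O)=(A^p-O^p)^+,\qquad L(A,O)=(A+2O)^p-A^p .
\]
The first quantity is what the client gains when its facility in $F^*$ opens. The second is the bound of~\cite{GT} on what it loses when it is reassigned.

To compare the two, note that
\begin{equation}\label{eq:deriv}
\psi_v'(x)=px^{p-1}\big(r(x)-v\big),\qquad\text{where } r(x)=(1+2/x)^{p-1}-1 .
\end{equation}
The function $r$ is non-increasing. The equation $\psi_\beta(\alpha)=0$ gives
\begin{equation}\label{eq:ralpha}
1+r(\alpha)=\frac{\alpha}{\alpha+2}\big(1+\beta(1-\alpha^{-p})\big).
\end{equation}

\begin{fact}\label{fact:r}
We have $r(\alpha)<\beta$. Moreover, $r(\alpha)\ge2/5$ if $p\ge2$, $r(\alpha)\ge1/2$ if $p\ge5/2$, and $r(\alpha)\ge4/7$ if $p\ge7/2$.
\end{fact}

\begin{proof}
The first claim follows from~\eqref{eq:ralpha}. Now let $p\ge p_0\ge1$ and $x_0>1$. Using the definition of $r$ when $\alpha\le x_0$, and \eqref{eq:ralpha} when $\alpha>x_0$, we get
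\[
1+r(\alpha)\ge\min\Big\{(1+2/x_0)^{p_0-1},\ \frac{x_0}{x_0+2}\,(2-x_0^{-p_0})\Big\}.
\]
For $(p_0,x_0)=(2,5)$, $(5/2,25/4)$ and $(7/2,8)$, the right side is at least $1.4$, $1.507$ and $1.59$, respectively.
\end{proof}

Set
\[
u=\max\{\tau,r(\alpha)\},\qquad W=\max_{1\le x\le\alpha}\psi_u(x).
\]
Then $\tau\le u<\beta$ and $W\ge\psi_u(1)=3^p-1\ge2$. The \emph{budget} of a client is
\[
B(A,O)=u\,g(A,O)+W\,O^p .
\]

\begin{lemma}\label{lem:budget}
We have $\Gamma=1+W/(\beta-u)$, and this equals $\alpha^p$ if $r(\alpha)\ge\tau$. Furthermore, $L(A,O)\le B(A,O)$ for all $A,O\ge0$.
\end{lemma}

\begin{proof}
If $r(\alpha)<\tau$, then $u=\tau$ and the identity is the definition of $\Gamma$. If $r(\alpha)\ge\tau$, then $\psi_\tau$ and $\psi_u$ are non-decreasing on $[1,\alpha]$ by~\eqref{eq:deriv}. Since $\psi_v(\alpha)=(\beta-v)(\alpha^p-1)$, both sides of the identity equal $\alpha^p$.

By~\eqref{eq:deriv}, $\psi_u$ is non-increasing on $[\alpha,\infty)$, so $\psi_u(x)\le W$ for all $x\ge1$. Taking $x=A/O$ proves the inequality when $A\ge O>0$. If $O=0$, then $L(A,O)=0$. If $A<O$, then $L(A,O)\le L(O,O)\le WO^p$, because $L$ is non-decreasing in $A$.
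\end{proof}

\subsection{A Random Set of Test Swaps}\label{sec:swaps}

For $o\in F^*$, let $\eta(o)$ be a closest facility to $o$ in $F$, and let $\eta'(o)$ be a closest one in $F\setminus\{\eta(o)\}$. Put
\[
z_o=\left(\frac{d(o,\eta'(o))}{d(o,\eta(o))}\right)^{p}\in[1,\infty],
\]
where $z_o=\infty$ if $d(o,\eta(o))=0$. We use the convention $1/\infty=0$.

The \emph{degree} of $f\in F$ is $|\eta^{-1}(f)|$. For each $f$ of positive degree we form a \emph{group} $(f,P,R)$, where $P=\eta^{-1}(f)$ and $R$ is a set of $|P|-1$ facilities of degree zero. The degrees sum to $|F^*|$, so the sets $R$ can be chosen disjoint, and exactly $|F|-|F^*|$ facilities of degree zero are left over. We call these \emph{spare}.

Each spare facility contributes one test swap, which exchanges it for a uniformly random member of $F^*$. Each group contributes the swaps of one \emph{plan}, of either of the following kinds.
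\begin{itemize}
\item \emph{Skip $o$}, for some $o\in P$. Match $P\setminus\{o\}$ with $R$, and make a single swap from each matched pair. We say that $o$ is \emph{skipped}.
\item \emph{Close $f$ for $T$}, for some $T\subseteq P$ with $1\le|T|\le t$. Choose a set $R_0\subseteq R$ of size $|T|-1$ that contains no facility $\eta'(o)$ with $o\in P\setminus T$. This is possible because $|R|-|P\setminus T|=|T|-1$. One swap closes $R_0\cup\{f\}$ and opens $T$. Then match $P\setminus T$ with $R\setminus R_0$, and make a single swap from each matched pair. We say that the members of $P\setminus T$ are \emph{exposed}.
\end{itemize}

Every test swap is applied to $F$ separately: closing $X$ and opening $Y$ yields $(F\setminus X)\cup Y$. This set costs at least $\cost(F)$ even if $Y$ meets $F$, since it is contained in a set reachable from $F$ by a $t$-swap. The construction guarantees the following.

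\begin{fact}\label{fact:valid}
Each facility of $F$ is closed by at most one test swap. If a test swap closes $\eta(o)$ and does not open $o$, then $o$ is exposed and that swap does not close $\eta'(o)$.
\end{fact}

The next lemma gives a condition, on each $o$ separately, under which the plans can be chosen with prescribed probabilities.

\begin{lemma}\label{lem:round}
Let $(f,P,R)$ be a group. Suppose each $o\in P$ has numbers $\theta_o,s_o\ge0$ with
\begin{equation}\label{eq:admissible}
(t+i)(\theta_o+i\,s_o)\ge i\qquad\text{for all integers } i\ge1 .
\end{equation}
Then there is a distribution over plans under which each $o\in P$ is exposed with probability at most $\theta_o$ and skipped with probability at most $s_o$.
\end{lemma}

\begin{proof}
Let $S=\sum_{o\in P}s_o$. If $S\ge1$, skip $o$ with probability $s_o/S$. Then nothing is exposed.

Suppose $S<1$, and let $q_o=\big(1-\theta_o/(1-S)\big)^+\in[0,1]$. We claim that $\sum_oq_o\le t$. This is clear if $Q=\{o:q_o>0\}$ has at most $t$ elements. Otherwise $|Q|=t+i$ with $i\ge1$. Averaging~\eqref{eq:admissible} over $Q$ gives $\sum_{o\in Q}\theta_o+iS\ge i$, and so
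\[
\sum_{o\in Q}q_o=t+i-\frac{\sum_{o\in Q}\theta_o}{1-S}\le t .
\]

Place disjoint half-open intervals of lengths $q_o$ inside $[0,t)$, and choose $\omega$ uniformly in $[0,1)$. Let $T$ consist of those $o$ whose intervals meet $\omega+\mathbb Z$. Then $|T|\le t$ and $\Pr[o\in T]=q_o$. If $T$ is empty, add any element of $P$ to it.

Now skip $o$ with probability $s_o$, for each $o\in P$, and with the remaining probability $1-S$ close $f$ for $T$. Then $o$ is exposed with probability at most $(1-S)(1-q_o)\le\theta_o$.
\end{proof}

\paragraph{Choosing the Allowances.} Exposing $o$ is cheap when $z_o$ is near $1$, and skipping $o$ is affordable when $z_o$ is large. Write $z=z_o$ and $\xi=(t+2)(z-1)$. We define $(\theta,s)=(\theta_o,s_o)$ by
\[
(\theta,s)=
\begin{cases}
(0,\ \tau) & \text{in case I: } z\ge1+\tau,\\[3pt]
\Big(\dfrac1{(1+\xi)^2},\ \dfrac{\xi^2}{t(1+\xi)^2}\Big) & \text{in case II: } z<1+\tau\text{ and }\xi\le t,\\[9pt]
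(1/5,\ 3/10) & \text{in case III: } z<1+\tau\text{ and }\xi>t.
\end{cases}
\]
Since $z<1+\tau$ implies $\xi<2$, case III arises only when $t=1$ and $4/3<z<3/2$.

\begin{lemma}\label{lem:allow}
These values satisfy~\eqref{eq:admissible}, and also
\begin{align}
s&\le(1-\theta)(1+\tau)(1-1/z) &&\text{in all cases,}\label{eq:out}\\
s+\theta(z-1)&\le\tau(1-\theta z) &&\text{in case II.}\label{eq:in}
\end{align}
\end{lemma}

\begin{proof}
In case I, we have $(t+i)\,i\tau\ge i$ and $(1+\tau)(1-1/z)\ge\tau$.

In case III, \eqref{eq:admissible} is equivalent to $(3i-2)(i-1)\ge0$. The right side of~\eqref{eq:out} is at least $\frac45\cdot\frac32\cdot\frac14=\frac3{10}$.

In case II, the inequality $t+i^2\xi^2/t\ge2i\xi$ gives $(t+i)(1+i\xi^2/t)\ge i(1+\xi)^2$, which is~\eqref{eq:admissible}. Both sides of~\eqref{eq:out} vanish if $\xi=0$. If $\xi>0$, then $(t+1)z\le2tz\le t(2+\xi)$ gives
\[
\frac{s}{1-\theta}=\frac{\xi}{t(2+\xi)}\le\frac{\xi}{(t+1)z}=(1+\tau)(1-1/z).
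\]
Finally, multiplying~\eqref{eq:in} by $(t+1)/\theta$ turns it into
\[
(t+1)\xi^2/t+(t+1)(z-1)\le2\xi+\xi^2-(z-1).
\]
This simplifies to $\xi^2/t\le\xi$, which holds because $\xi\le t$.
\end{proof}

From now on, every group draws its plan from the distribution of Lemma~\ref{lem:round} with these allowances.

\subsection{Bounding the Cost Client by Client}

Fix a client $j$. Let $\varphi(j)\in F$ and $o\in F^*$ be closest facilities to $j$, at distances $A$ and $O$. We abbreviate $g=g(A,O)$, $L=L(A,O)$ and $B=B(A,O)$, and we drop the subscript from $z_o,\theta_o,s_o$. Also put
\[
D=d(o,\eta(o)),\qquad D'=d(o,\eta'(o)),\qquad h=(O^p-A^p)^+,\qquad L_0=(O+D)^p-A^p .
\]
The triangle inequality gives $A\le O+D$ and $D\le d(o,\varphi(j))\le A+O$. Hence
\begin{equation}\label{eq:order}
0\le h\le L_0\le L .
\end{equation}

Define the \emph{penalty} $\pi$ of $j$ to be $0$ if no test swap closes $\varphi(j)$. Otherwise exactly one test swap closes it, and we set
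\[
\pi=
\begin{cases}
h & \text{if that swap opens } o,\\
L_0 & \text{if it neither opens $o$ nor closes } \eta(o),\\
(O+D')^p-A^p & \text{if it closes $\eta(o)$ and does not open } o.
\end{cases}
\]
In these three cases $j$ can be served after the swap by $o$, $\eta(o)$ and $\eta'(o)$, respectively. For the third case this uses Fact~\ref{fact:valid}, which also shows that this case occurs only when $o$ is exposed.

Let $\Delta_j$ be the sum, over all test swaps, of the change in the cost of $j$. A swap that does not close $\varphi(j)$ changes this cost by at most $-g$ if it opens $o$, and by at most $0$ otherwise. Since $O^p-A^p=h-g$, we obtain
\begin{equation}\label{eq:delta}
\Delta_j\le\pi-g\cdot(\text{number of test swaps that open }o).
\end{equation}

The next two lemmas show that the budget covers both the penalty and the gain that is lost when $o$ is skipped.

\begin{lemma}\label{lem:outer}
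If $\varphi(j)\ne\eta(o)$, then $\E[\pi]+sg\le B$.
\end{lemma}

\begin{proof}
Here $D'\le d(o,\varphi(j))\le A+O$. So $\pi\le L$ always, and $\pi\le L_0$ unless $o$ is exposed. By~\eqref{eq:order},
\[
\E[\pi]\le\theta L+(1-\theta)L_0 .
\]
Let $y=z^{1/p}$. Then $D=D'/y\le(A+O)/y$, and so $O+D\le A/y+2O$. We apply Lemma~\ref{lem:budget} to the pair $(A/y,O)$, and use $g(A/y,O)\le g/z$ and $A^p\ge g$:
\begin{align*}
L_0&\le L(A/y,O)-(1-1/z)A^p\\
&\le ug/z+WO^p-(1-1/z)g\;=\;B-(1+u)(1-1/z)g .
\end{align*}
Since $L\le B$ and $u\ge\tau$, it follows that $\E[\pi]\le B-(1-\theta)(1+\tau)(1-1/z)g$. By~\eqref{eq:out}, this is at most $B-sg$.
\end{proof}

\begin{lemma}\label{lem:inner}
If $\varphi(j)=\eta(o)$, then $\E[\pi]+sg\le B$.
\end{lemma}

\begin{proof}
Now the second case in the definition of $\pi$ cannot occur, so $\pi\le h$ unless $o$ is exposed. In case I we have $\theta=0$, and so $\E[\pi]+sg\le h+\tau g\le B$.

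In the other two cases $z$ is finite, and $O+D'=O+z^{1/p}D\le z^{1/p}(A+2O)$. Thus $\pi$ never exceeds $z(A+2O)^p-A^p=zL+(z-1)A^p$, a quantity that is at least $h$. Therefore
\begin{equation}\label{eq:inner}
\E[\pi]+sg\le\theta\big(zL+(z-1)A^p\big)+(1-\theta)h+sg .
\end{equation}

\emph{Case II.} We have $L\le B$, $A^p\le g+O^p$ and $h\le O^p$. So the right side of~\eqref{eq:inner} is at most
\[
\theta zB+\big(s+\theta(z-1)\big)g+\big((1-\theta z)+2\theta(z-1)\big)O^p .
\]
Inequality~\eqref{eq:in} shows that $1-\theta z\ge0$ and that the coefficient of $g$ is at most $(1-\theta z)u$. It also shows that the coefficient of $O^p$ is at most $(1-\theta z)(1+2\tau)\le(1-\theta z)W$. The total is at most $\theta zB+(1-\theta z)B=B$.

\emph{Case III.} Here $u\ge\tau=1/2$ and $z<3/2$, so the right side of~\eqref{eq:inner} is at most
\[
0.3L+0.1A^p+0.8h+0.3g .
\]
If $A\le O$, then $g=0$, and this is at most $(0.3W+0.8)O^p\le WO^p$. If $A>O$, it equals $0.3L+0.4g+0.1\,O^p$. The function $L(A,\cdot)$ is convex and vanishes at $0$. So for any $\gamma\in(0,1]$, Lemma~\ref{lem:budget} gives
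\[
L\le\gamma L(A,O/\gamma)\le\gamma ug+\gamma^{1-p}WO^p .
\]
It therefore suffices to find $\gamma$ with
\[
0.3\gamma u+0.4\le u\qquad\text{and}\qquad 0.3\gamma^{1-p}W+0.1\le W .
\]
If $p\ge7/2$, then $u\ge4/7$ by Fact~\ref{fact:r}, and $\gamma=1$ works. If $p<7/2$, then $\gamma=2/3$ works, because $u\ge1/2$, $\gamma^{1-p}<(3/2)^{5/2}<3$ and $W\ge2$.
\end{proof}

The group of $o$ opens it once unless it is skipped. Each spare facility opens it with probability $1/|F^*|$. So the expected number of test swaps that open $o$ is at least
\[
1-s+\frac{|F|-|F^*|}{|F^*|}\ge\beta-s .
\]
Combining~\eqref{eq:delta} with the two lemmas gives
\[
\E[\Delta_j]\le B-\beta g=WO^p-(\beta-u)g\le WO^p-(\beta-u)(A^p-O^p).
\]
We sum this over all clients and use $\Gamma=1+W/(\beta-u)$:
\begin{equation}\label{eq:sum}
\E\Big[\sum_{j\in C}\Delta_j\Big]\le(\beta-u)\big(\Gamma\cdot\cost(F^*)-\cost(F)\big).
\end{equation}
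No test swap lowers the cost, so the left side is non-negative. Since $u<\beta$, this proves our upper bound.

\begin{theorem}\label{thm:upper}
Let $p,\beta\ge1$ be reals and $t\ge1$ an integer. If $F$ is a $t$-local optimum and $F^*$ is a nonempty set of candidates with $|F|\ge\beta|F^*|$, then $\cost(F)\le\Gamma\cdot\cost(F^*)$, where $\Gamma$ is given by~\eqref{eq:gamma}.
\end{theorem}

Suppose we know only that no $t$-swap lowers the cost by more than $\varepsilon(\beta-u)\cost(F)/|F|$, where $0<\varepsilon<1$. There are at most $|F|$ test swaps, so the left side of~\eqref{eq:sum} is at least $-\varepsilon(\beta-u)\cost(F)$. Hence $\cost(F)\le\Gamma\cdot\cost(F^*)/(1-\varepsilon)$.

\section{A Matching Example}\label{sec:lower}

Our instances have a \emph{core}, in which the local optimum uses too many facilities, and several \emph{stars}, in which it uses too few. The same imbalance drives the tight $k$-median example of Arya et al.~\cite{AGK}. The core is a subdivided complete bipartite graph, a familiar source of bad local optima for $k$-median (compare the appendix of~\cite{CGH}). We choose the sizes so that, for a common price $\lambda$, closing a facility costs at least $\lambda$ and opening one is worth at most $\lambda$.

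\begin{theorem}\label{thm:lower}
For all $p,\beta,t$ as above and every $\varepsilon>0$, there is an instance with a $t$-local optimum $F$ and a set $F^*$ such that $|F|\ge\beta|F^*|$ and $\cost(F)/\cost(F^*)\ge\Gamma-\varepsilon$. In this instance every point is both a client and a candidate facility.
\end{theorem}

\begin{proof}
Fix $x\in(1,\alpha)$, and put
\[
L=(x+2)^p-x^p,\qquad G=x^p-1,\qquad K=x^p+(x+1)^p .
\]
Then $L>\beta G>0$. For a large integer $n$, let
\[
\lambda=(n-t)L,\qquad m=\Big\lfloor\frac{\lambda-K}{G}\Big\rfloor,\qquad N=\Big\lfloor\frac{m-\beta n}{\beta(t+1)-1}\Big\rfloor .
\]
As $n\to\infty$ we have $m/n\to L/G>\beta$, so $N\ge0$ for large $n$.

\emph{The instance.} The core has row points $a_1,\dots,a_m$, column points $b_1,\dots,b_n$, and $mn$ cells $c_{il}$. The cell $c_{il}$ is joined to $a_i$ by an edge of length $x$, and to $b_l$ by an edge of length $1$. Distances in the core are shortest-path distances. For $i'\ne i$ and $l'\ne l$, the distances from $c_{il}$ are
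\[
\begin{array}{c|ccccccc}
\text{point} & b_l & a_i & c_{i'l} & c_{il'} & a_{i'} & b_{l'} & c_{i'l'}\\\hline
\text{distance} & 1 & x & 2 & 2x & x+2 & 2x+1 & 2x+2
\end{array}
\]
Also, $d(a_i,b_l)=x+1$ and $d(b_l,b_{l'})=2x+2$.

There are $N$ stars. Each has a center and $t+1$ \emph{leaves}, where a leaf is a set of $n$ points. Let $\rho=(\lambda/n)^{1/p}$. A point of a leaf is at distance $\rho$ from the center, $\rho/n$ from the rest of its leaf, and $2\rho$ from the other leaves of its star.

We call the core and the stars \emph{components}. Points in different components are at one common distance, larger than every distance inside a component. This defines a metric.

Let $F$ consist of the row points and the star centers. Let $F^*$ consist of the column points and one point from each leaf. By the choice of $N$,
\[
|F|=m+N\ge\beta\big(n+(t+1)N\big)=\beta|F^*| .
\]

\emph{The ratio.} Under $F$, each cell costs $x^p$ and each leaf costs $\lambda$. Under $F^*$, the core costs $mn+m(x+1)^p$ and each star costs at most $(t+2)\rho^p=O(1)$. Hence, as $n\to\infty$,
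\[
\frac{\cost(F)}{\cost(F^*)}\ge\frac{mn\,x^p+N(t+1)\lambda}{mn+O(n)}
\;\longrightarrow\; x^p+\frac{L-\beta G}{\beta-\tau}=1+\frac{\psi_\tau(x)}{\beta-\tau}.
\]
By continuity, we can choose $x\in(1,\alpha)$ so that this limit exceeds $\Gamma-\varepsilon$.

\emph{Local optimality.} Consider a swap that closes $X\subseteq F$ and opens a set $Y$ disjoint from $F$, with $|X|=|Y|\le t$. We show that in each component $H$, the total cost of the points of $H$ changes by at least
\begin{equation}\label{eq:price}
\lambda\,\big(|X\cap H|-|Y\cap H|\big).
\end{equation}
These quantities sum to zero, so the swap does not lower the cost.

Let $H$ be a star. A leaf that meets $Y$ saves at most $\lambda$, and no other point saves anything. Since $|Y|\le t$, some leaf misses $Y$. If the center is closed, the cost of that leaf rises by at least $(2^p-1)\lambda\ge\lambda$. This gives~\eqref{eq:price}.

Let $H$ be the core. We count the savings and the increases separately. A point whose cost drops moves to a point of $Y\cap H$, to which we charge its saving.
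\begin{itemize}
\item A column point can attract only itself and the cells of its column. It is charged at most $(x+1)^p+mG\le\lambda$.
\item A cell can attract only itself, its column point and, if $x>2$, the other cells of its column. It is charged at most $K+mG\le\lambda$, and at most $K$ if $x<2$.
\end{itemize}
For the increases, note that at least $n-t$ columns contain no point of $Y$, either as a cell or as the column point. Let $l$ be such a column, and let $a_i\in X$. After the swap, $c_{il}$ is at distance at least $x+2$ from every open facility, unless $x<2$ and $Y$ contains a cell of row $i$. In that exceptional case the distance is at least $2x$.

So the cells of a closed row contribute an increase of at least $(n-t)L=\lambda$, or of at least $(n-t)\big((2x)^p-x^p\big)\ge K$ if the row is exceptional and $n$ is large. If $x\ge2$, no row is exceptional and \eqref{eq:price} follows. If $x<2$, each cell of $Y$ is charged at most $K$ in savings. It also makes at most one row exceptional, which lowers our bound on the increase by at most $\lambda-K$. Thus it accounts for at most $\lambda$ in total, and \eqref{eq:price} follows again.
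\end{proof}

\section{Evaluating the Locality Gap}\label{sec:values}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the locality gap is $\Gamma$ for $\cost$ and $\Gamma^{1/p}$ for $\Phi_p$. We now compute the values stated in the introduction.

\paragraph{When Larger Swaps Help.} If $\tau\le r(\alpha)$, then $\Gamma=\alpha^p$ by Lemma~\ref{lem:budget}. If $\tau>r(\alpha)$, then $\psi_\tau'(\alpha)<0$ by~\eqref{eq:deriv}. The maximum in~\eqref{eq:gamma} then exceeds $\psi_\tau(\alpha)$, and so $\Gamma>\alpha^p$. Note that $r(\alpha)>0$ exactly when $p>1$. Fact~\ref{fact:r} gives $\tau\le r(\alpha)$ when $p\ge2$ and $t\ge2$, and also when $p\ge5/2$ and $t\ge1$.

\paragraph{Small $p$.} For $p=1$, the function $\psi_\tau(x)=2-\tau(x-1)$ is largest at $x=1$, so $\Gamma=1+2/(\beta-\tau)$. For $\beta=1$ this is the value $3+2/t$ of~\cite{AGK}. For $p=2$ and $\beta=1$ we have $\alpha=5$. If also $t=1$, then $\psi_\tau(x)=4x+4-(x^2-1)/2$ has maximum $25/2$ at $x=4$, and so $\Gamma=26$.

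\paragraph{Large $p$.} Fix $\beta$. The equation $(1+2/\alpha)^p=1+\beta-\beta\alpha^{-p}$ shows that $\alpha=\Omega(p)$, so $\alpha^{-p}$ is exponentially small in $p$. Solving for $\alpha$ and using $1/(e^w-1)=1/w-1/2+O(w)$ gives $\alpha=2p/\ln(1+\beta)-1+O(1/p)$.

\paragraph{Comparison with the Earlier Bound.} Let $\beta=1$. The upper bounds stated in~\cite{GT} all come from one inequality. The strongest conclusion it allows is $\Phi_p(F)\le\gamma_t\,\Phi_p(F^*)$, where $\gamma_t>1$ solves
\[
\gamma_t^p=1+\Big(1+\frac1t\Big)\big((\gamma_t+2)^p-\gamma_t^p\big).
\]
We have $\gamma_t>\alpha_p$ for every $t$, because $\psi_1(\gamma_t)<0$, and $\gamma_t\to\alpha_p$ as $t\to\infty$. So $\alpha_p$ is implicit in~\cite{GT} as a limiting upper bound. For $p>1$ the function $(x+2)^p-x^p$ is strictly increasing, so \eqref{eq:gamma} gives
\[
\Gamma\le1+\Big(1+\frac1t\Big)\big((\alpha_p+2)^p-\alpha_p^p\big)<\gamma_t^p .
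\]

We collect the conclusions for $\beta=1$.

\begin{theorem}\label{thm:values}
Let $p>1$ and $t\ge1$. The locality gap of $t$-swap local search for $\Phi_p$ is at least $\alpha_p=2p/\ln2-1+O(1/p)$ and strictly less than $\gamma_t$. It equals $\alpha_p$ if and only if
\[
t+1\ge\frac{1}{(1+2/\alpha_p)^{p-1}-1}.
\]
This condition holds for all $t\ge2$ when $p\ge2$, and for all $t\ge1$ when $p\ge5/2$. For metric $k$-means, with objective $\Phi_2^2$, the locality gap is $26$ when $t=1$ and $25$ when $t\ge2$.
\end{theorem}

\end{document}
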